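\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{On the Information-Theoretic Effective Capacity of Energy Harvesting Gaussian Links with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The effective capacity of an energy harvesting link is usually computed for a prescribed transmission rule and idealized frames. In this paper, it is optimized over all energy management policies and all streaming codes, with decoding errors included, for the additive white Gaussian noise channel with noiseless output feedback. The receiver does not observe the energy arrivals, and the stored energy must have a positive tail decay rate. For independent and identically distributed arrivals with finite mean, an exact formula is obtained in terms of Gallager's function and the rate function of the arrivals. It holds at every quality-of-service (QoS) exponent if the arrivals are constant or their logarithm has a log-concave density, which covers all Weibull laws. For any other law, it holds at sufficiently small QoS exponents. It does not depend on the energy decay rate. The formula is achieved by an explicit code in which the receiver follows the data through hyperbolic space. With constant arrivals, this code attains the Gaussian form of Sahai's uncertainty-focusing bound at every rate below capacity. A receiver that observes the arrivals attains the formula for every arrival law and QoS exponent. With finite batteries, and in the limit of strict QoS constraints, a receiver that does not observe them retains at least three quarters of this value, and the constant cannot be improved.
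\end{abstract}

\begin{IEEEkeywords}
Energy harvesting, effective capacity, energy overflow, feedback, streaming codes, delay exponent, large deviation theory.
\end{IEEEkeywords}

\section{Introduction}
An energy harvesting (EH) transmitter that carries delay-sensitive traffic can fall behind for two reasons. Its source may supply too little energy, or the channel may corrupt what it sends. The standard measure of throughput under such fluctuations is the effective capacity \cite{wu}, the largest constant arrival rate for which the tail of the backlog decays with a prescribed quality-of-service (QoS) exponent. It is normally evaluated after the transmission rule has been fixed, and on the assumption that a frame is decoded whenever its rate is below the mutual information.

Behind these calculations lies a more basic question. Given the rates at which the overflow probabilities of the battery and the data buffer must decay, how much traffic can \emph{any} transmitter carry? An answer has to treat energy shortages, queueing and decoding errors together. It also has to account for a receiver that cannot tell whether a weak signal was caused by a lack of energy or by noise. We answer this question for the additive white Gaussian noise (AWGN) channel with noiseless output feedback and a broad class of arrival laws.

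\subsection{Related Work}
Ak{\i}n and Gursoy \cite{akin} described an EH link by two exponents: the energy decay rate $\mu$ of the battery and the QoS exponent $\theta$ of the data buffer. They analyzed the effective capacity $C_E(\theta,\mu)$ for a given energy demand process with frame-by-frame retransmissions, and evaluated it for Weibull arrivals. Their formulation is our starting point. The authors in \cite{srivastava} studied tradeoffs between battery discharge and data loss, and the authors in \cite{ahmed} cast power control under a statistical delay constraint as a Markov decision process. These studies do not optimize over channel codes. Coding theorems for EH channels, such as \cite{ozel,shaviv}, concern Shannon capacity and impose no delay constraint.

The delay exponent of streaming codes with feedback was studied by Sahai \cite{sahai08,sahai06}. For symmetric discrete channels, his uncertainty-focusing bound limits the exponent at rate $E_0(\theta)/\theta$ to $E_0(\theta)$, where $E_0$ is Gallager's function. He attained this curve for erasure channels and for channels that can carry flow-control messages without error. For other channels, his codes reserve part of the channel for flow control and fall short of the curve. He conjectured in \cite{sahai06} that this splitting causes the gap.

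On the AWGN channel with an \emph{expected} power constraint, linear feedback schemes give doubly exponential reliability \cite{sk,sahaimitter}. They rely on rare bursts of unbounded energy, which a battery cannot supply. Feedback under hard energy constraints was studied for block codes in \cite{wyner,pinsker,kim}, and streaming without feedback over the infinite-bandwidth channel was studied in \cite{sahaiwide}. We are not aware of a published determination of the delay exponent of the Gaussian feedback channel under a hard energy constraint, even with a constant supply.

\subsection{Contributions}
All results concern the AWGN channel with noiseless output feedback. The battery size may be chosen freely, provided that the energy decay rate is positive. We call the receiver \emph{blind} if it does not observe the energy arrivals, and \emph{informed} if it does.
\begin{enumerate}
\item For independent and identically distributed (i.i.d.) arrivals and a blind receiver, we prove that
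\[
C_E(\theta,\mu)=\frac1\theta\min_{x\ge0}\big[J(x)+NE_0(\theta,x/N)\big],
\]
where $J$ is the lower-tail rate function of the arrivals and $N$ is the frame length. This holds for all $\theta$ if the arrivals are constant or their logarithm has a log-concave density, and for small $\theta$ under every other law with finite mean (Theorem~\ref{th:exact}).
\item We construct a streaming code that needs no separate flow-control channel. With a constant supply, it attains the focusing bound at all rates (Corollary~\ref{cor:const}). With an informed receiver, it attains the above formula for all $\theta$ and all arrival processes that satisfy a mixing condition (Theorem~\ref{th:general}).
\item We show that a blind receiver cannot always attain the formula. For i.i.d.\ arrivals, finite batteries and $\theta\to\infty$, the worst-case fraction that it retains is exactly $3/4$ (Theorem~\ref{th:gap}).
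\end{enumerate}

Several ingredients are borrowed. The converse adapts the change of measure of Haroutunian \cite{haroutunian} and Sahai \cite{sahai08}. The energy policy is a blockwise form of save-and-transmit \cite{ozel}, and the data are embedded in a Cantor set as in \cite{sahaimitter}. The code is related to the Schalkwijk--Kailath scheme \cite{sk} and to zooming quantizers \cite{brockett}. The new step is to treat the receiver's estimate and its resolution as a single point of a high-dimensional hyperbolic space. One signal of prescribed energy then corrects both.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:energy} treats the energy supply. Section~\ref{sec:throughput} presents the code and the main results. Examples and conclusions follow in Sections~\ref{sec:num} and~\ref{sec:conc}. The proofs are in the Appendix.

\section{System Model}\label{sec:model}
In frame $i=1,2,\ldots$, the transmitter sends $X(i)\in\R^N$ and the receiver observes $Y(i)=X(i)+Z(i)$, where the $Z(i)$ are independent standard Gaussian vectors. The transmitter learns $Y(i)$ at the end of the frame. The noise, the energy arrivals, the data and a random seed $W$ shared by the terminals are mutually independent. Information is measured in nats.

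\subsection{Energy Harvesting and Storage}
The harvested energies $u(i)\ge0$ form a stationary process with mean $\bar u\in(0,\infty)$. We write $U(t)=\sum_{i\le t}u(i)$, and $u$ for a generic arrival. Throughout, we assume that there is a constant $\Gamma\ge1$ such that
\begin{equation}\label{eq:mix}
\Gamma^{-1}\Pr\{A\}\Pr\{B\}\le\Pr\{A\cap B\}\le\Gamma\Pr\{A\}\Pr\{B\}
\end{equation}
for all $t$, all $A\in\sigma(u(i):i\le t)$ and all $B\in\sigma(u(i):i>t)$. This holds with $\Gamma=1$ for i.i.d.\ arrivals. It also holds for arrivals modulated by a finite Markov chain with positive transition probabilities.

The battery has size $e_{\max}\le\infty$ and starts empty. If $p(i)$ is the energy drawn in frame $i$, then
\[
e(i)=\min\{e(i-1)+u(i)-p(i),\,e_{\max}\},\qquad \|X(i)\|^2\le p(i)\le e(i-1)+u(i).
\]
The inequalities must hold for every realization. As in \cite{akin}, the \emph{energy decay rate} is the tail exponent of the stored energy:
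\[
\liminf_{y\to\infty}-\frac1y\ln\limsup_{t\to\infty}\Pr\{e(t)\ge y\}.
\]
It is infinite when the battery is finite.

\subsection{Data Buffer}
Independent fair bits arrive at $a$ nats per frame, so that $b(t)=\lfloor at/\ln2\rfloor$ bits are available at the start of frame $t$. A \emph{code} chooses $X(t)$ and $p(t)$ as functions of these bits, $u(1),\ldots,u(t)$, the earlier outputs and $W$. After frame $t$, the receiver estimates all $b(t)$ bits. A blind receiver uses $Y(1),\ldots,Y(t)$ and $W$. An informed receiver also uses $u(1),\ldots,u(t)$.

The \emph{backlog} $d(t)$ is $\ln 2$ times the number of arrived bits that lie beyond the longest correctly estimated prefix. It plays the role of the queue length in a retransmission system, although here an estimate may be revised later. The \emph{QoS exponent} of the code is
\[
\liminf_{y\to\infty}-\frac1y\ln\limsup_{t\to\infty}\Pr\{d(t)\ge y\}.
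\]
If it equals $\theta$, then the probability that some bit older than $D$ frames is wrong decays in $D$ with the \emph{delay exponent} $\theta a$.

\begin{definition}
For $\theta>0$ and $\mu\in(0,\infty]$, the \emph{effective capacity} $C_E(\theta,\mu)$ is the supremum of $a$ over all battery sizes and all codes with a blind receiver, QoS exponent at least $\theta$ and energy decay rate at least $\mu$. We write $C_E^{\rm i}(\theta,\mu)$ for the same supremum with an informed receiver, and $C_E^{\rm f}(\theta)$ for the supremum with a blind receiver over finite batteries only.
\end{definition}

\section{Energy Storage Characterization}\label{sec:energy}
\subsection{Energy Shortage}
For $x\ge0$, define
\[
J(x)=-\lim_{T\to\infty}\frac1T\ln\Pr\{U(T)\le Tx\}\in[0,\infty].
\]
By (\ref{eq:mix}), the sequence $\Gamma^{-1}\Pr\{U(T)\le Tx\}$ is supermultiplicative. It is either always zero or always positive. Fekete's lemma therefore shows that the limit exists and that
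\begin{equation}\label{eq:chernoff}
\Pr\{U(T)\le Tx\}\le\Gamma e^{-TJ(x)}\quad\text{for all }T.
\end{equation}
The function $J$ is nonincreasing, and it vanishes for $x>\bar u$ by Markov's inequality. For i.i.d.\ arrivals, Cram\'er's theorem \cite{dz} gives
\begin{equation}\label{eq:cramer}
J(x)=\sup_{s\ge0}\big[-sx-\ln\E e^{-su}\big].
\end{equation}

\subsection{Energy Demand}
Group the frames into blocks of length $L$. In block $j$, the transmitter spends the total energy $Lx_j$, where
\begin{equation}\label{eq:policy}
x_1=0,\qquad x_j=\min\Big\{2\bar u,\ \frac{U((j-1)L)-U((j-2)L)}{L}\Big\}\quad(j\ge2).
\end{equation}

\begin{prop}\label{pr:energy}
The policy (\ref{eq:policy}) is feasible with $e_{\max}=4L\bar u$, however the energy is spread within each block. Let $\cE,f_0>0$, and let $f\ge-f_0$ be a measurable function with $J+f\ge\cE$ on $[0,\infty)$. Then, for $j\ge2$,
\[
\E\big[e^{-Lf(x_j)}\,\big|\,u(i),\,i\le(j-2)L\big]\le e^{-L\cE_L},\qquad
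\cE_L=\cE-\frac1L\ln\big[\Gamma+\Gamma^2L(\cE+f_0)\big].
\]
\end{prop}
\emph{Proof}: See Appendix~\ref{ap:energy}.

\section{Transmission Throughput}\label{sec:throughput}
\subsection{Gallager's Function}
Fix $\theta>0$. For $y\ge0$, let $\zeta(y)\in[0,1)$ solve $\zeta^2=y(1-\zeta)$, and put $\Phi(y)=\zeta(y)-\ln(1-\zeta(y))$. The function $\zeta$ is increasing, and differentiation gives $y\Phi'(y)=\zeta(y)$. For a signal-to-noise ratio $P\ge0$ and parameters $k\in[0,1]$, $\alpha\ge0$ and $v>0$, define
\begin{align*}
G(k,P)&=\frac\theta2\,\Phi(kP)-\frac{1+\theta}2\ln(1+\theta k),\\
F(\alpha,v,P)&=\frac{(1-\alpha)^2P+v-1-\ln v}2+\frac\theta2\ln\Big(1+\frac{\alpha^2P}v\Big).
\end{align*}
The function $G$ will measure the performance of our code with receiver gain $k$. The function $F$ arises in the converse, where the channel behaves as if it had attenuation $\alpha$ and noise variance $v$.

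\begin{prop}\label{pr:dual}
Let $z\in[0,1)$ solve $P=z/(1-z)+\theta z$. Then
\begin{equation}\label{eq:E0}
\max_kG(k,P)=\min_{\alpha,v}F(\alpha,v,P)=E_0(\theta,P)\triangleq\frac\theta2\big(z-\ln(1-z)\big)+\frac{1+\theta}2\ln\Big(1-\frac{\theta z}{1+\theta}\Big).
\end{equation}
The extrema are attained at $\alpha=1/(1+\theta-\theta z)$, $v=(1+\theta)\alpha$ and $k=\alpha z$.
\end{prop}
\emph{Proof}: See Appendix~\ref{ap:dual}.

This is Gallager's function for the power-constrained Gaussian channel \cite[Sec.~7.4]{gallager}. By (\ref{eq:E0}), it is continuous and nondecreasing in $P$, and
\begin{equation}\label{eq:E0bounds}
0\le E_0(\theta,P)\le\min\{P/2,\ (\theta/2)\ln(1+P)\}.
\end{equation}

\subsection{A Streaming Code}\label{sec:code}
Let $n=LN\ge2$ and $m=n-1$. Hyperbolic space $\mathbb H^n$ is the set of points $(\xi,\eta)\in\R^m\times(0,\infty)$ with the metric $(\|d\xi\|^2+d\eta^2)/\eta^2$. We use two standard facts \cite{bh}. First, its distance $\rho$ satisfies
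\begin{equation}\label{eq:dist}
\cosh\rho\big((\xi,\eta),(\xi',\eta')\big)=\frac{\|\xi-\xi'\|^2+\eta^2+\eta'^2}{2\eta\eta'}\ \ge\ \frac{\|\xi-\xi'\|}{\eta}.
\end{equation}
Second, if two geodesic segments of lengths $D$ and $\ell$ leave a point at angle $\varphi$, then the distance $D'$ between their ends satisfies
\begin{equation}\label{eq:cos}
\cosh D'=\cosh D\cosh\ell-\sinh D\sinh\ell\cos\varphi.
\end{equation}
Directions at a point are identified with Euclidean unit vectors of $\R^n$. This identification preserves angles.

Cut the bit stream into words $w_1,w_2,\ldots\in\{-1,1\}^m$. At least $l_j=\lfloor a(j-1)L/(m\ln2)\rfloor$ words have arrived before block $j$. For constants $\lambda>2$ and $H>0$, the \emph{target} in block $j$ is
\[
\tau_j=\Big(\sum_{l\le l_j}\lambda^{-l}w_l,\ H\lambda^{-l_j}\Big)\in\mathbb H^n.
\]
The receiver keeps a \emph{pointer} $o_j\in\mathbb H^n$, with $o_0=\tau_1=(0,H)$. The transmitter tracks the pointer through the feedback. Block $j$ has three steps.
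\begin{enumerate}
\item The transmitter finds the initial direction $\omega_j$ of the geodesic from $o_{j-1}$ to $\tau_j$, taking a fixed direction if the two points coincide. It sends $\sqrt{Lx_j}\,\omega_j$ over the $n$ channel uses of the block.
\item The receiver multiplies the received vector by $\kappa_j/\sqrt n$, where $\kappa_j^2=k_j/(1+\theta k_j)$, and calls the result $y_j$. It obtains $o_j$ by moving from $o_{j-1}$ along the geodesic with direction $y_j$, through the distance $\operatorname{arsinh}\|y_j\|$.
\item The receiver rounds each of the first $m$ coordinates of $o_j$ to the nearest sum $\sum_{l\le l_j}\pm\lambda^{-l}$. The signs are its estimates until the next block ends. Later bits are guessed arbitrarily.
\end{enumerate}
A blind receiver uses a constant gain $k_j=k$. An informed receiver uses the maximizer in Proposition~\ref{pr:dual} for $P=x_j/N$.

Far from the target, one step multiplies the hyperbolic cosine of the distance by approximately the factor $K$ of the next proposition.

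\begin{prop}\label{pr:step}
Let $\omega\in\R^n$ be a unit vector, let $Z\in\R^n$ be standard Gaussian, and let $y=\kappa(\sqrt P\,\omega+Z/\sqrt n)$ with $\kappa^2=k/(1+\theta k)$. Then $K=\sqrt{1+\|y\|^2}-\langle y,\omega\rangle$ is positive, and
\[
\E\big[K^{\theta n}\big]\le e^{-nG(k,P)}.
\]
\end{prop}
\emph{Proof}: See Appendix~\ref{ap:dual}.

\subsection{Effective Capacity}
Define
\begin{align*}
\overline C(\theta)&=\frac1\theta\inf_{x\ge0}\max_{k\in[0,1]}\big[J(x)+NG(k,x/N)\big]=\frac1\theta\inf_{x\ge0}\big[J(x)+NE_0(\theta,x/N)\big],\\
\underline C(\theta)&=\frac1\theta\sup_{k\in[0,1]}\inf_{x\ge0}\big[J(x)+NG(k,x/N)\big].
\end{align*}

\begin{theo}\label{th:general}
Under (\ref{eq:mix}), for every $\theta>0$ and $\mu\in(0,\infty]$,
\[
\underline C(\theta)\le C_E^{\rm f}(\theta)\le C_E(\theta,\mu)\le C_E^{\rm i}(\theta,\mu)=\overline C(\theta).
\]
As $e_{\max}\to\infty$, a finite battery supports the rate $\underline C(\theta)-O(\ln e_{\max}/e_{\max})$ with a blind receiver, and the rate $\overline C(\theta)-O(\ln e_{\max}/e_{\max})$ with an informed receiver.
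\end{theo}
\emph{Proof}: See Appendix~\ref{ap:general}.

The two bounds differ only in the order of optimization. The order can matter, because $G$ is not convex in $x$. However, $G$ is convex in $\ln x$, and this leads to our main result.

\begin{theo}\label{th:exact}
Let the arrivals be i.i.d.\ with mean $\bar u\in(0,\infty)$. There is a $\theta_0\in(0,\infty]$, depending only on $N$ and the arrival law, such that
\begin{equation}\label{eq:main}
C_E(\theta,\mu)=C_E^{\rm f}(\theta)=\frac1\theta\min_{0\le x\le\bar u}\big[J(x)+NE_0(\theta,x/N)\big]\quad\text{nats/frame}
\end{equation}
for all $0<\theta<\theta_0$ and all $\mu\in(0,\infty]$. If $u$ is constant, or if $\ln u$ has a log-concave density, then $\theta_0=\infty$.
\end{theo}
\emph{Proof}: See Appendix~\ref{ap:exact}.

The last condition holds for all Weibull, gamma, lognormal and uniform laws.

\begin{cor}\label{cor:const}
Let $u(i)=NP$ for all $i$, with $P>0$. At every rate $R\in(0,\frac12\ln(1+P))$ per channel use, the supremum of the delay exponents per channel use that can be achieved with a finite battery is $E_0(\theta,P)$, where $\theta$ solves $R=E_0(\theta,P)/\theta$.
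\end{cor}
\emph{Proof}: Here $J$ is infinite below $NP$ and zero from $NP$ on, so (\ref{eq:main}) equals $NE_0(\theta,P)/\theta$. By (\ref{eq:E0}) and (\ref{eq:E0bounds}), $E_0(\theta,P)/\theta$ is continuous in $\theta$, with limits $\frac12\ln(1+P)$ at zero and $0$ at infinity. It is strictly decreasing because the first term of $F$ is positive at the minimizer. Hence the supremum of the QoS exponents at rate $R$ is the stated $\theta$.

\begin{rem}\label{rem:waste}
The value of $\mu$ does not appear in (\ref{eq:main}), and this is not an artifact of discarding energy. Suppose that $\E e^{\mu u}<\infty$. Then the rates in Theorems~\ref{th:general} and~\ref{th:exact} can also be approached with an infinite battery, energy decay rate at least $\mu$, and all harvested energy spent on the signal. It suffices to omit the cap $2\bar u$ in (\ref{eq:policy}), as shown in Appendix~\ref{ap:general}.
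\end{rem}

Some condition on the arrival law is necessary for $\theta_0=\infty$.

\begin{theo}\label{th:gap}
For all i.i.d.\ arrivals with mean $\bar u\in(0,\infty)$,
\[
\liminf_{\theta\to\infty}C_E^{\rm f}(\theta)/\overline C(\theta)\ge3/4.
\]
The constant cannot be improved. If the i.i.d.\ arrivals take the values $0$ and $u_0>2\ln2$, with $\Pr\{u=0\}=e^{-u_0/2}$, then
\[
\limsup_{\theta\to\infty}\frac{C_E^{\rm f}(\theta)}{\overline C(\theta)}\le\frac34\cdot\frac{u_0}{u_0-2\ln2}.
\]
\end{theo}
\emph{Proof}: See Appendix~\ref{ap:gap}.

Thus observing the harvest can raise the effective capacity, although it does not raise the Shannon capacity of a link with an unlimited battery \cite{ozel}.

\section{Numerical Results}\label{sec:num}
The values below are evaluations of the formulas above.

\subsection{Constant Energy Arrival}
For $P=1.5$ and $\theta=1$, we have $z=1/2$ and $E_0=\frac14+\frac12\ln\frac98\approx0.309$. At a rate of $0.309$ nats per channel use, the optimal delay exponent is therefore $0.309$. The sphere-packing exponent of block codes at the same rate is about $0.031$.

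\subsection{Exponential Energy Arrival}
For exponential arrivals, $J(x)=x/\bar u-1-\ln(x/\bar u)$ on $(0,\bar u]$. The minimizer in (\ref{eq:main}) solves
\[
x/\bar u+N\theta z/2=1,\qquad x/N=z/(1-z)+\theta z.
\]
We take a setting from \cite{akin}: $100$ complex symbols per frame ($N=200$), a mean signal-to-noise ratio of $5$ dB, and a QoS exponent of $0.1$ per bit ($\theta=0.1/\ln2$). Then $z\approx0.0675$ and $x/\bar u\approx0.026$, and the effective capacity is about $0.37$ bits per complex symbol. A constant supply with the same mean gives $1.96$ bits, and the Shannon capacity is $2.06$ bits. Most of the loss is therefore due to the randomness of the supply. No code or policy with a positive energy decay rate can remove it.

\section{Conclusion}\label{sec:conc}
We have determined the effective capacity, over all codes and policies with a positive energy decay rate, of an EH link on the AWGN channel with noiseless output feedback. For a blind receiver and i.i.d.\ arrivals, the result holds at all QoS exponents for a class that includes the Weibull laws, and at small QoS exponents for every law with finite mean. For an informed receiver, it holds under the mixing condition alone. The upper bound also applies to weaker feedback, such as acknowledgments, but our code uses the channel outputs. We have not determined the exact value for a blind receiver with bursty arrivals at large QoS exponents, for a fixed finite battery, or for fading channels.

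\appendix

\subsection{Proof of Proposition~\ref{pr:energy}}\label{ap:energy}
Suppose that block $j$ starts with at least $Lx_j$ in the battery, as it does for $j=1$. Since $e_{\max}\ge Lx_j$, the battery covers the remaining expenditure throughout the block. If it overflows during the block, it ends with at least $e_{\max}-Lx_j\ge2L\bar u$. Otherwise, it ends with at least the energy harvested in the block. In both cases it ends with at least $Lx_{j+1}$, which proves feasibility.

For $s\ge0$, the set $\{x:J(x)>s\}$ is empty or is an interval in $[0,\bar u]$ that starts at zero. For each $x$ in it, (\ref{eq:chernoff}) gives $\Pr\{x_j\le x\}\le\Gamma e^{-Ls}$. Hence $\Pr\{J(x_j)>s\}\le\Gamma e^{-Ls}$. Since $-f\le-\cE+\min\{J,\cE+f_0\}$,
\[
\E e^{-Lf(x_j)}\le e^{-L\cE}\Big(1+\int_0^{\cE+f_0}Le^{Ls}\Pr\{J(x_j)>s\}\,ds\Big)\le e^{-L\cE}\big(1+\Gamma L(\cE+f_0)\big).
\]
By (\ref{eq:mix}), conditioning on the earlier arrivals costs at most another factor $\Gamma$.

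\subsection{Proofs of Propositions~\ref{pr:dual} and~\ref{pr:step}}\label{ap:dual}
Put $v_k=1+\theta k$ and $\kappa^2=k/v_k$, so that $1-\theta\kappa^2=1/v_k$. Let $\zeta=\zeta(kP)$ and $c=(v_k(1-\zeta))^{-1/2}$. Then $\kappa\sqrt P=\zeta c$ and $v_k(c-\kappa\sqrt P)^2=1-\zeta$. Therefore
\begin{equation}\label{eq:Gc}
2G(k,P)=\theta+2\theta\ln c-\ln v_k-\theta v_k(c-\kappa\sqrt P)^2.
\end{equation}

\subsubsection{Proposition~\ref{pr:step}}
Positivity of $K$ is clear. By the arithmetic--geometric mean inequality,
\[
cK\le\frac{c^2+1+\|y\|^2}2-c\langle y,\omega\rangle=\frac{1+\|y-c\omega\|^2}2.
\]
Together with $\ln(cK)\le cK-1$, this gives
\[
\ln K\le\frac{\|y-c\omega\|^2-1}2-\ln c.
\]
Now $\sqrt n(y-c\omega)=\kappa Z+g$ with $\|g\|^2=n(c-\kappa\sqrt P)^2$, and a Gaussian integral gives
\[
\E\exp\big(\theta\|\kappa Z+g\|^2/2\big)=v_k^{n/2}\exp\big(\theta v_k\|g\|^2/2\big).
\]
The claim follows from (\ref{eq:Gc}).

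\subsubsection{Proposition~\ref{pr:dual}}
Let $\beta=\alpha\sqrt P$. Minimizing over $\kappa$ shows that $(\kappa\beta-c)^2+\kappa^2v\ge c^2/(1+\beta^2/v)$. Using $\ln t\le t-1$, we obtain
\[
\ln(1+\beta^2/v)\ge2\ln c+1-(\kappa\beta-c)^2-\kappa^2v.
\]
Consequently,
\[
2F\ge\theta+2\theta\ln c+\big[v/v_k-1-\ln v\big]+\big[(\sqrt P-\beta)^2-\theta(\kappa\beta-c)^2\big].
\]
The first bracket is at least $-\ln v_k$. The second is a convex quadratic in $\beta$ with minimum $-\theta v_k(c-\kappa\sqrt P)^2$. By (\ref{eq:Gc}), $F(\alpha,v,P)\ge G(k,P)$ for all parameters.

For the stated parameters, $P=z/(\alpha(1-z))$, $1-\alpha=\alpha\theta(1-z)$ and $v-1=\alpha\theta z$. It follows that
\[
v_k=v,\qquad\zeta(kP)=z,\qquad(1-\alpha)^2P+v-1=\theta z,\qquad1+\frac{\alpha^2P}v=\frac1{v(1-z)}.
\]
Substitution shows that $F$ and $G$ both equal the expression in (\ref{eq:E0}).

\subsection{Proof of Theorem~\ref{th:general}}\label{ap:general}
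The two middle inequalities follow from the definitions.

\subsubsection{Achievability}
Use the code of Section~\ref{sec:code} with the policy (\ref{eq:policy}). Let $f(x)=NG(k,x/N)$ for a blind receiver, and $f(x)=NE_0(\theta,x/N)$ for an informed one. In both cases $f\ge-f_0$, where
\begin{equation}\label{eq:f0}
f_0=\tfrac N2(1+\theta)\ln(1+\theta).
\end{equation}
Put $\cE=\inf_x[J(x)+f(x)]$. We may assume that $\cE>0$. We show that
\begin{equation}\label{eq:rate}
\theta a<\Big(1-\frac1{LN}\Big)\cE_L
\end{equation}
implies $\sup_t\E e^{\theta d(t)}<\infty$ for suitable $\lambda$ and $H$, so that the QoS exponent is at least $\theta$. Since $e_{\max}=4L\bar u$ and $\cE_L=\cE-O(\ln L/L)$ uniformly in $k$, all the achievability claims follow.

\emph{Distance to the target.} Let
\[
V_j=\cosh\rho(o_j,\tau_j),\qquad R_j=\sqrt{1+\|y_j\|^2},\qquad K_j=R_j-\langle y_j,\omega_j\rangle.
\]
With $D=\rho(o_{j-1},\tau_j)$, equation (\ref{eq:cos}) gives
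\[
V_j=R_j\cosh D-\langle y_j,\omega_j\rangle\sinh D=K_j\sinh D+e^{-D}R_j\le K_j\cosh D+R_j.
\]
Appending one word moves the target by at most $\gamma=\sqrt m/H+\ln\lambda$, as one sees by moving first horizontally and then vertically. Since $\cosh(r+r')\le e^{r'}\cosh r$ for $r,r'\ge0$, we have $\cosh D\le e^{\gamma(l_j-l_{j-1})}V_{j-1}$ for $j\ge2$. Also, $V_1=R_1$. By induction,
\begin{equation}\label{eq:unroll}
V_j\le\sum_{i=1}^je^{\gamma(l_j-l_i)}R_i\,K_{i+1}\cdots K_j.
\end{equation}

\emph{Moments.} Let $\mathcal F_j$ be generated by all the bits, the noise in blocks $1,\ldots,j$, and the arrivals in blocks $1,\ldots,j-1$. Then $K_j$ and $R_j$ are $\mathcal F_j$-measurable, and $\omega_j$ is $\mathcal F_{j-1}$-measurable. Apply Proposition~\ref{pr:step} conditionally on $\mathcal F_{j-1}$ and $x_j$, and then apply Proposition~\ref{pr:energy}. This gives $\E[K_j^{\theta n}\mid\mathcal F_{j-1}]\le e^{-L\cE_L}$ for $j\ge2$. With $q=\theta m$, Jensen's inequality yields
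\[
\E[K_j^q\mid\mathcal F_{j-1}]\le e^{-(m/n)L\cE_L}.
\]
Moreover, $\sup_i\E R_i^q<\infty$ and $l_j-l_i\le1+aL(j-i)/(m\ln2)$. The $q$th moment of the $i$th term in (\ref{eq:unroll}) is thus at most a constant times $\chi^{j-i}$, where
\[
\ln\chi=L\Big(\theta a\,\frac{\gamma}{\ln2}-\frac mn\,\cE_L\Big).
\]
By (\ref{eq:rate}), $\chi<1$ when $\lambda$ is close to $2$ and $H$ is large. Hence $\sup_j\E V_j^q<\infty$, by Minkowski's inequality if $q\ge1$ and by subadditivity of $t\mapsto t^q$ if $q<1$.

\emph{Decoding.} Put $\delta=(\lambda-2)/(\lambda-1)$. Two sums $\sum\pm\lambda^{-l}$ whose signs first differ at index $l$ are at least $2\delta\lambda^{-l}$ apart. Suppose that $w_l$ is the first word decoded wrongly after block $j$. Then the horizontal parts of $o_j$ and $\tau_j$ are at least $\delta\lambda^{-l}$ apart. By (\ref{eq:dist}), they are at most $H\lambda^{-l_j}V_j$ apart. Therefore
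\[
2^{l_j-l}\le\lambda^{l_j-l}\le HV_j/\delta.
\]
For $jL\le t<(j+1)L$, the difference $b(t)-ml_j$ is bounded. It follows that $d(t)\le m\ln V_j+\text{const}$. This also holds when no word is wrong, because $V_j\ge1$. Thus $\sup_t\E e^{\theta d(t)}<\infty$.

For Remark~\ref{rem:waste}, note that the cap $2\bar u$ was used only to bound the battery and the moments of $R_i$. Without the cap, these moments remain bounded if $\E e^{\mu u}<\infty$. The stored energy is then at most the sum of the last $2L$ arrivals, so (\ref{eq:mix}) gives $\sup_t\E e^{\mu e(t)}\le(\Gamma\,\E e^{\mu u})^{2L}$.

\subsubsection{Converse}
Consider a code with an informed receiver, rate $a$, QoS exponent at least $\theta$ and a positive energy decay rate. There is an $e_0$ such that $\Pr\{e(t)\le e_0\}\ge1/2$ for all large $t$. Fix $\theta'\in(0,\theta)$, $\alpha\ge0$, $v>0$ and an $x$ with $J(x)<\infty$. For a horizon $T$, let
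\[
A=\{e(t)\le e_0\}\cap\{U(t+T)-U(t)\le Tx\}.
\]
Applying (\ref{eq:mix}) conditionally on the bits, the noise and $W$ gives $\Pr\{A\}\ge\Pr\{U(T)\le Tx\}/(2\Gamma)$. On $A$, the energy sent in frames $t+1,\ldots,t+T$ is at most $NTP_T$, where $P_T=(e_0+Tx)/(NT)$.

Let $S$ consist of $W$, the arrivals up to $t+T$, the first $b(t)$ bits and the outputs up to $t$. The event $A$ is determined by $S$. Let $M$ be the next $\nu=b(t+T)-b(t)$ bits, and let $\mathbf Y$ be the next $T$ outputs. Define a law $Q$ for $(S,M,\mathbf Y)$ as follows. Draw $S$ from its true law conditioned on $A$, draw $M$ uniformly and independently, and run the encoder over the channel $Y=\alpha X+\sqrt vZ$. The chain rule for relative entropy gives
\begin{equation}\label{eq:KL}
D(Q\|\Pr)\le-\ln\Pr\{A\}+\frac{NT}2\big[(1-\alpha)^2P_T+v-1-\ln v\big].
\end{equation}
Since the Gaussian law maximizes entropy for a given second moment,
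\begin{equation}\label{eq:MI}
I_Q(M;\mathbf Y\mid S)\le\frac{NT}2\ln\Big(1+\frac{\alpha^2P_T}v\Big).
\end{equation}

Let $d'$ be $\ln2$ times the number of bits of $M$ beyond the longest prefix of $M$ that is estimated correctly at time $t+T$. Then $d'\le\min\{d(t+T),aT+1\}$, and $d'$ takes at most $\nu+1$ values. Given $S$, $\mathbf Y$ and $d'$, there are at most $e^{d'}$ possibilities for $M$. Hence
\begin{equation}\label{eq:fano}
\nu\ln2-I_Q(M;\mathbf Y\mid S)\le\ln(\nu+1)+\E_Q[d'].
\end{equation}
The Gibbs variational inequality gives
\begin{equation}\label{eq:DV}
\theta'\E_Q[d']\le D(Q\|\Pr)+\ln\E e^{\theta'd'}.
\end{equation}
By the reverse Fatou lemma on the bounded range of $d'$,
\[
\limsup_{t\to\infty}\E e^{\theta'd'}\le1+\int_0^\infty\theta'e^{\theta'y}\limsup_{t\to\infty}\Pr\{d(t)\ge y\}\,dy.
\]
The right side is finite and does not depend on $T$. Combine (\ref{eq:KL})--(\ref{eq:DV}), let $t\to\infty$, and divide by $T$. Letting $T\to\infty$ and then $\theta'\uparrow\theta$, we obtain
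\[
\theta a\le J(x)+NF(\alpha,v,x/N).
\]
Minimizing over $\alpha$, $v$ and $x$ gives $a\le\overline C(\theta)$.

\subsection{Proof of Theorem~\ref{th:exact}}\label{ap:exact}
By (\ref{eq:cramer}), $J$ is lower semicontinuous and vanishes on $[\bar u,\infty)$. The infimum defining $\overline C(\theta)$ is therefore attained at some $x^\star\in[0,\bar u]$. Let $k^\star,\alpha^\star,v^\star$ be the parameters of Proposition~\ref{pr:dual} for $P=x^\star/N$, and put
\[
\Psi(x)=J(x)+NG(k^\star,x/N).
\]
Then $\Psi(x^\star)=\theta\overline C(\theta)$. By Theorem~\ref{th:general}, it suffices to show that $x^\star$ minimizes $\Psi$. For constant $u$, this holds because $x^\star=\bar u$, $J$ is infinite below $\bar u$, and $G$ is nondecreasing in $P$. Assume from now on that $u$ is not constant.

\emph{A local bound.} Suppose that $x^\star>0$. The function $F(\alpha^\star,v^\star,P)-G(k^\star,P)$ is smooth and nonnegative for $P>0$, and it vanishes at $x^\star/N$. Its derivative is therefore zero there. Since $F\ge E_0$, it follows that
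\begin{equation}\label{eq:local}
\Psi(x)\ge\Psi(x^\star)-o(|x-x^\star|)\quad\text{as }x\to x^\star.
\end{equation}
Also, $\partial G/\partial\ln P=\frac\theta2\zeta(kP)$ is nondecreasing in $P$, so $G$ is convex in $\ln P$. By (\ref{eq:local}), $x^\star$ thus minimizes $\Psi$ on every interval that contains $x^\star$ and on which $J$ is convex in $\ln x$.

To locate such intervals, let $x(s)$ and $\sigma^2(s)$ be the mean and variance of $u$ under the law tilted by $e^{-su}$. As $s$ runs over $(0,\infty)$, $x(s)$ decreases continuously from $\bar u$ to $u_{\min}=\operatorname{ess\,inf}u$. We have $x'(s)=-\sigma^2(s)$ and $J'(x(s))=-s$. The derivative of $J$ with respect to $\ln x$ is therefore $-sx(s)$ at the point $x(s)$, and zero on $[\bar u,\infty)$. So $J$ is convex in $\ln x$ on $[x(s_0),\infty)$ whenever $sx(s)$ is nondecreasing on $(0,s_0]$.

\emph{Log-concave case.} Let $\ln u$ have a log-concave density $h$. The function $h(r)\exp(-e^{r+t})$ is log-concave in $(r,t)$. Marginals of log-concave functions are log-concave \cite{prekopa}, so $\ln\E\exp(-e^tu)$ is concave in $t$. Its derivative is $-sx(s)$ at $s=e^t$. Hence $sx(s)$ is nondecreasing on $(0,\infty)$.

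The function $J$ is infinite below $u_{\min}$, and at $u_{\min}$ it equals its limit from the right. It is therefore convex in $\ln x$ on all of $(0,\infty)$, as an extended-valued function. Finally, $J(0)=\infty$ because $u>0$ almost surely. Thus $x^\star>0$, and $x^\star$ minimizes $\Psi$ for every $\theta$.

\emph{General case.} As $s\to0$, dominated convergence gives
\[
s\sigma^2(s)\le\frac{\E[u\cdot su\,e^{-su}]}{\E e^{-su}}\to0.
\]
Hence $(sx(s))'=x(s)-s\sigma^2(s)>0$ on some interval $(0,s_0]$. Put $x_0=x(s_0)\in(0,\bar u)$, so that $J(x_0)>0$. With $f_0$ as in (\ref{eq:f0}), choose $\theta_0>0$ such that
\[
\tfrac{N\theta}2\ln(1+\bar u/N)+f_0<J(x_0)\quad\text{for }\theta<\theta_0.
\]
By (\ref{eq:E0bounds}), the first term is at least $\theta\overline C(\theta)$. For $x\le x_0$, we then have $\Psi(x)\ge J(x_0)-f_0>\Psi(x^\star)$. In particular, $x^\star>x_0$. On $[x_0,\infty)$, the point $x^\star$ minimizes $\Psi$ by convexity in $\ln x$. It is therefore a global minimizer.

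\subsection{Proof of Theorem~\ref{th:gap}}\label{ap:gap}
Since $\Phi(y)=2\sqrt y+O(y)$ as $y\to0$,
\begin{equation}\label{eq:limit}
G(r^2/\theta^2,P)\to r\sqrt P-r^2/2\quad\text{as }\theta\to\infty,
\end{equation}
uniformly for bounded $r,P\ge0$. Taking $r=\sqrt P$ and using (\ref{eq:E0bounds}) shows that $E_0(\theta,P)\to P/2$ uniformly for bounded $P$. The infima defining $\overline C$ and $\underline C$ may be restricted to $[0,\bar u]$. By Legendre duality in (\ref{eq:cramer}),
\begin{equation}\label{eq:Einf}
\theta\overline C(\theta)\to E_\infty\triangleq\min_x\big[J(x)+x/2\big]=-\ln\E e^{-u/2}>0.
\end{equation}

\subsubsection{Lower bound}
Take $r^2=E_\infty/(2N)$ in (\ref{eq:limit}). Since $J(x)\ge(E_\infty-x/2)^+$,
\[
\liminf_{\theta\to\infty}\theta\underline C(\theta)\ge\inf_{x\ge0}\Big[(E_\infty-x/2)^++\sqrt{xE_\infty/2}\Big]-\frac{E_\infty}4.
\]
The square root is at least $x/2$ for $x\le2E_\infty$, and at least $E_\infty$ otherwise. The right side is therefore $3E_\infty/4$. The first claim now follows from Theorem~\ref{th:general}.

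\subsubsection{Upper bound}
Take the two-point law of the theorem, and a code with a blind receiver, a finite battery, rate $a>0$ and QoS exponent at least $\theta$. Fix $t$ and a large $T$, and let $B$ be bit number $b(t)+1$. For each $\tilde u\in\{0,u_0\}^T$, compare two cases in frames $t+1,\ldots,t+2T$:
\begin{itemize}
\item $B=0$, and the arrivals are $\tilde u$ followed by $T$ zeros;
\item $B=1$, and the arrivals are $T$ zeros followed by $\tilde u$.
\end{itemize}
Each case has probability $\frac12e^{-Tu_0/2}\Pr\{\tilde u\}$.

Fix $\tilde u$, $W$, all other bits and everything up to frame $t$. The two cases define feedback encoders $\mathbf X_0$ and $\mathbf X_1$ for these $2T$ frames, with output densities $\phi_0$ and $\phi_1$. The receiver is blind, so it applies the same decision rule in both cases. Its two conditional error probabilities for $B$ therefore sum to at least $\int\min\{\phi_0,\phi_1\}$.

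In each half of the interval, one encoder has energy at most $e_{\max}$ and the other at most $e_{\max}+Tu_0$. Hence, for every output sequence,
\[
\|\mathbf X_0-\mathbf X_1\|^2\le\Delta\triangleq2\big(\sqrt{e_{\max}+Tu_0}+\sqrt{e_{\max}}\big)^2=2Tu_0+O(\sqrt T).
\]
Let $\phi$ be the output density for the encoder $(\mathbf X_0+\mathbf X_1)/2$, and let $\mathbf Z$ be the corresponding noise. Put $\Xi=\langle\mathbf X_0-\mathbf X_1,\mathbf Z\rangle/2$. Then
\[
\min\{\phi_0,\phi_1\}/\phi=\exp\big(-|\Xi|-\|\mathbf X_0-\mathbf X_1\|^2/8\big).
\]
Under $\phi$, the variable $\Xi$ is a sum of martingale differences with $\E\,\Xi^2\le\Delta/4$. Jensen's inequality gives
\[
\int\min\{\phi_0,\phi_1\}\ge\exp\big(-\sqrt\Delta/2-\Delta/8\big).
\]

Averaging over the fixed variables, we find that $B$ is wrong at time $t+2T$ with probability at least $\exp(-3Tu_0/4-O(\sqrt T))$, uniformly in $t$. On that event, $d(t+2T)\ge2aT-\ln2$. Hence $\theta C_E^{\rm f}(\theta)\le3u_0/8$ for every $\theta$. For this law, $\E e^{-u/2}\le2e^{-u_0/2}$, so $E_\infty\ge u_0/2-\ln2$. The second claim follows from (\ref{eq:Einf}).

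\end{document}
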